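# A Finite-Dimensional Proof of Second-Order Necessary Conditions for Broken Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Osmolovskii's second-order necessary condition for an extended weak minimum. The problem has $C^2$ data, a variable time interval, endpoint equality and inequality constraints, and mixed equality constraints whose gradients in the control are linearly independent. The optimal control is piecewise Lipschitz continuous, and no normality is assumed. The proof moves the switching times directly and applies a penalty argument to a finite-dimensional family of processes. After needle variations are added to the family, it also gives the stronger condition with Legendre multipliers.

**Keywords** Broken extremal · Extended weak minimum · Critical cone · Quadratic form · Penalty function

**Mathematics Subject Classification** 49K15

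## 1 Introduction

When an optimal control has jumps, the jump times can be varied along with the control values, and the second variation acquires a term at each jump. Second variations along extremals with corners go back at least to Reid [1]. For the general problem of the calculus of variations, Osmolovskii established necessary and sufficient quadratic conditions in [2]; see also [3].

In [4, Theorem 4.1], Osmolovskii gave a much shorter proof of the necessary condition, which is the simplest one known to us. It has two parts.

- A condition for a weak minimum on a fixed interval is derived. This uses Lyusternik's theorem, a closed-range lemma, separation in Banach spaces, an analysis of functionals on $L^\infty$, and Hoffman's lemma. The degenerate case is treated separately.
- That condition is applied after a change of time. The multipliers, the critical cone and the quadratic form are then transported back to the original problem. The last step is a long calculation involving second derivatives of the state and of the adjoint variables.

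A change of time also underlies the related results of Dmitruk and Kaganovich [5] on intermediate constraints, and those of Agrachev and Motta [6] on normal, piecewise regular extremals.

Our aim is to prove the same theorem, under the same assumptions, without either part. We prolong each arc of the control a little and switch between the arcs at displaced times. Taylor's formula on a single arc then produces the quadratic form in its final shape. The multipliers come from one finite-dimensional minimization, with no distinction of cases. Beyond elementary analysis, we use only the finite-dimensional implicit function theorem and the differentiability of solutions of ordinary differential equations with respect to their data.

It is asked in [4, Sect. 5] whether the stronger condition of [2, 3], in which only Legendre multipliers are allowed, has a simple proof. A short addition to our argument provides one.

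The ingredients have precedents. Corner times are varied directly in the classical theory [1] and in its geometric version [7], and switching times serve as finite-dimensional variables in bang-bang control [3, 8]. Obtaining multipliers by penalization is McShane's method [9]. For the use of penalization and variational principles at second order, see [10, 11]. Lemma 2.1 below is a second-order Fritz John rule of a known type (cf. [12, 13]), for which we give a direct proof. The use of finitely many needles followed by a compactness argument is as in [14, 15]. Our contribution is the resulting proof; the optimality conditions themselves are Osmolovskii's.

Section 2 contains the finite-dimensional lemma. The main results are stated in Sect. 3.1 and proved in Sects. 3.2 and 3.3.

## 2 Necessary Second-Order Condition in a Finite-Dimensional Problem

### 2.1 The Problem and the Necessary Condition

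A map is of class $C^{1,1}$ if it has a locally Lipschitz derivative. Let $M$ be a closed convex cone in a Euclidean space. Let $\Phi=(\Phi_0,\dots,\Phi_m)$ be $C^{1,1}$ near the origin of that space, with $\Phi(0)=0$. Consider the problem

$$
\min\Phi_0(c),\qquad \Phi_i(c)\le0\ \ (1\le i\le r),\qquad \Phi_i(c)=0\ \ (r<i\le m),\qquad c\in M. \tag{1}
$$

Put $C:=\{y\in\mathbb R^{m+1}: y_0,\dots,y_r\le0,\ y_{r+1}=\dots=y_m=0\}$.

**Lemma 2.1** *Let $0$ be a local minimizer in (1), and let $a\in M$ satisfy $\Phi'(0)a\in C$. Then there is a row vector $\mu\ne0$ with $\mu_0,\dots,\mu_r\ge0$ such that*

$$
\mu\Phi'(0)d\ge0\quad\text{for all } d\in M,\qquad \limsup_{\varepsilon\to0+}\varepsilon^{-2}\mu\Phi(\varepsilon a)\ge0. \tag{2}
$$

### 2.2 Proof of the Necessary Condition

Let $\rho(y)$ be the Euclidean distance from $y$ to $C$. Then $\rho(y)=|y^+|$, where $y^+$ is obtained by replacing the negative entries among $y_0,\dots,y_r$ by zeros. Outside $C$, the function $\rho$ is differentiable with gradient $y^+/|y^+|$.

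Write $\Phi(\varepsilon a)=\varepsilon\Phi'(0)a+\varepsilon^2b_\varepsilon$, where $b_\varepsilon$ is bounded as $\varepsilon\to0+$. Put $e:=(1,0,\dots,0)$, and let $c_\varepsilon=\varepsilon a+h_\varepsilon$ minimize

$$
\rho\big(\Phi(c)+\varepsilon^3e\big)+\varepsilon^{-1}|c-\varepsilon a|^2
$$

over the points of $M$ in a fixed small closed ball about $0$. The value at $c=\varepsilon a$ is $O(\varepsilon^2)$, so $|h_\varepsilon|^2=O(\varepsilon^3)$. In particular, $c_\varepsilon$ is interior to the ball for small $\varepsilon$.

The point $y_\varepsilon:=\Phi(c_\varepsilon)+\varepsilon^3e$ lies outside $C$, for otherwise $c_\varepsilon$ would be feasible with negative cost. Thus $\mu_\varepsilon:=\rho'(y_\varepsilon)$ is a unit row vector, its entries with indices $0,\dots,r$ are nonnegative, and $\mu_\varepsilon y_\varepsilon>0$. Minimality gives

$$
\mu_\varepsilon\Phi'(c_\varepsilon)(c-c_\varepsilon)+2\varepsilon^{-1}\langle h_\varepsilon,c-c_\varepsilon\rangle\ge0\qquad\text{for all }c\in M. \tag{3}
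$$

Pass to a sequence $\varepsilon\to0+$ along which $\mu_\varepsilon\to\mu$. Since $h_\varepsilon/\varepsilon\to0$, the choice $c=c_\varepsilon+d$ in (3) gives the first inequality in (2).

The choice $c=\varepsilon a$ gives $\mu_\varepsilon\Phi'(c_\varepsilon)h_\varepsilon\le0$. Also $\mu_\varepsilon\Phi'(0)a\le0$, because $\Phi'(0)a\in C$. Hence

$$
\varepsilon^2\mu_\varepsilon b_\varepsilon\ \ge\ \mu_\varepsilon\Phi(\varepsilon a)
=\mu_\varepsilon\Phi(c_\varepsilon)-\mu_\varepsilon\Phi'(c_\varepsilon)h_\varepsilon+O(|h_\varepsilon|^2)\ \ge\ -O(\varepsilon^3).
$$

Finally, $\mu\Phi'(0)a\ge0$ by the first inequality in (2). Therefore

$$
\varepsilon^{-2}\mu\Phi(\varepsilon a)\ge\mu b_\varepsilon=\mu_\varepsilon b_\varepsilon+o(1)\ge-o(1).\qquad\square
$$

## 3 Necessary Second-Order Condition for an Extended Weak Minimum on a Variable Time Interval

### 3.1 General Problem of the Calculus of Variations. Main Results

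A process consists of an interval $\Delta=[t_0,t_f]$ and a pair $w=(x,u)$ on it, with $x$ Lipschitz continuous and $u$ bounded and measurable. Its endpoint vector is $p=(t_0,x(t_0),t_f,x(t_f))$. The problem is

$$
\begin{gathered}
\min J(p),\qquad F(p)\le0,\qquad K(p)=0,\qquad p\in\mathcal P,\\
\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad (t,x,u)\in\mathcal Q.
\end{gathered}\tag{4}
$$

The sets $\mathcal P,\mathcal Q$ are open, $J,F,K$ are $C^2$ on $\mathcal P$, and $f,g$ are $C^2$ on $\mathcal Q$. The matrix $g_u$ has full row rank wherever $g=0$. A process is *admissible* if it satisfies the constraints and $(t,w(t))$ lies a.e. in a compact subset of $\mathcal Q$.

Fix an admissible process $\mathcal T=(x,u)$ whose control has the set of discontinuities $\Theta=\{t_1,\dots,t_s\}$, where $t_0<t_1<\dots<t_s<t_{s+1}:=t_f$. We assume that $u$ is Lipschitz continuous in the interior of each $\Delta_k:=[t_{k-1},t_k]$ and left continuous on $\Theta$. The jump of a function $\varphi$ at $t_k$ is $[\varphi]^k:=\varphi(t_k+)-\varphi(t_k-)$. Unless arguments are shown, the data and their derivatives are evaluated along $\mathcal T$.

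**Definition 3.1** The process $\mathcal T$ is a *$\Theta$-weak* (or *extended weak*) *minimum* if there are $\delta>0$ and an open neighbourhood $V$ of the closure of the graph of $u$ with the following property. No admissible process $(y,v)$ on an interval $\Delta'=[t_0',t_f']$ has a smaller cost than $\mathcal T$ if

$$
|t_0'-t_0|<\delta,\quad |t_f'-t_f|<\delta,\quad \max_{\Delta\cap\Delta'}|y-x|<\delta,\quad (t,v(t))\in V\ \text{ a.e. on }\Delta'.
$$

With multipliers written as row vectors, put

$$
H:=\psi f,\qquad \bar H:=H+\nu g,\qquad L:=\alpha_0J+\alpha F+\beta K.
$$

Consider tuples $\lambda=(\alpha_0,\alpha,\beta,\psi,\psi_0,\nu)$ in which $\psi,\psi_0$ are continuous on $\Delta$ and $C^1$ on each $\Delta_k$, and $\nu$ is Lipschitz continuous in the interior of each $\Delta_k$. Let $\Lambda$ be the set of those satisfying

$$
\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(p)=0,\quad\alpha_0+\sum\alpha_i+\sum|\beta_j|=1, \tag{5}
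$$

$$
\dot\psi=-\bar H_x,\quad\dot\psi_0=-\bar H_t,\quad\bar H_u=0,\quad H+\psi_0=0\quad\text{on }\Delta\setminus\Theta, \tag{6}
$$

$$
\psi(t_0)=-L_{x_0},\quad\psi(t_f)=L_{x_f},\quad\psi_0(t_0)=-L_{t_0},\quad\psi_0(t_f)=L_{t_f}. \tag{7}
$$

The equation $\bar H_u=0$ gives $\nu=-\psi f_ug_u^*(g_ug_u^*)^{-1}$, so $\psi$ solves a linear differential equation. Thus $\lambda$ is a linear function of $(\alpha_0,\alpha,\beta)$, and $\Lambda$ is a finite-dimensional compact set.

Next consider tuples $z=(\bar t_0,\dots,\bar t_{s+1},\tilde x,\tilde u)$, where $\bar t_j\in\mathbb R$, $\tilde u\in L^2(\Delta)$, and $\tilde x$ is of class $W^{1,2}$ in the interior of each $\Delta_k$. Put $\tilde w:=(\tilde x,\tilde u)$ and

$$
\bar p:=\big(\bar t_0,\ \tilde x(t_0)+\dot x(t_0)\bar t_0,\ \bar t_{s+1},\ \tilde x(t_f)+\dot x(t_f)\bar t_{s+1}\big).
$$

With $I:=\{i:F_i(p)=0\}$, the *critical cone* $\mathcal K$ is defined by

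$$
J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\quad(i\in I),\qquad K'(p)\bar p=0, \tag{8}
$$

$$
\dot{\tilde x}=f_w\tilde w\ \text{ a.e.},\qquad[\tilde x]^k+[\dot x]^k\bar t_k=0\quad(k=1,\dots,s), \tag{9}
$$

$$
g_w\tilde w=0\ \text{ a.e.} \tag{10}
$$

For $\lambda\in\Lambda$, set

$$
\omega_j^\pm:=(\dot\psi_0+\dot\psi\dot x)(t_j\pm)\,\bar t_j^{\,2}+2(\dot\psi\tilde x)(t_j\pm)\,\bar t_j,
$$

$$
\Omega(\lambda,z):=\langle L_{pp}\bar p,\bar p\rangle+\int_\Delta\langle\bar H_{ww}\tilde w,\tilde w\rangle\,dt+\omega_0^++\sum_{k=1}^s(\omega_k^+-\omega_k^-)-\omega_{s+1}^-. \tag{11}
$$

The objects $\Lambda,\mathcal K,\Omega$ are those denoted by $\Lambda_0^\Theta,\mathcal K_\Theta,\Omega_\Theta$ in [4, (31), (34), (35)].

**Theorem 3.1** ([4, Theorem 4.1]) *Under the above assumptions, let $\mathcal T$ be a $\Theta$-weak minimum. Then $\Lambda\neq\emptyset$ and*

$$
\max_{\lambda\in\Lambda}\Omega(\lambda,z)\ge0\qquad\text{for all }z\in\mathcal K.
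$$

Let $\operatorname{Leg}\Lambda$ be the closed subset of $\Lambda$ defined by the *Legendre conditions*

$$
\langle\bar H_{uu}v,v\rangle\ge0\quad\text{whenever }t\in\Delta\setminus\Theta\text{ and }g_uv=0, \tag{12}
$$

$$
D^k:=\dot\psi(t_k+)\dot x(t_k-)-\dot\psi(t_k-)\dot x(t_k+)+[\dot\psi_0]^k\ge0\quad(k=1,\dots,s). \tag{13}
$$

**Theorem 3.2** ([2, 3], as stated in [4, Sect. 5]) *Theorem 3.1 remains true with $\operatorname{Leg}\Lambda$ in place of $\Lambda$.*

### 3.2 Proof of Theorem 3.1

We first remove the constraint $g=0$. We then identify the multipliers, construct a finite-dimensional family of processes, expand $L$ along it, and apply Lemma 2.1.

*Removal of the mixed constraint.* Let $\Gamma$ be the closure of the graph of $w$. It is a compact subset of $\mathcal Q$ on which $g=0$. Take $\delta$ in Definition 3.1 small and extend $x$ continuously to $\mathbb R$. Shrink $\mathcal P$ by the inequalities $|t_0'-t_0|<\delta$ and $|t_f'-t_f|<\delta$. Intersect $\mathcal Q$ with the set $\{(t,y,v):(t,v)\in V,\ |y-x(t)|<\delta/2\}$. Then $\mathcal T$ is a global minimum.

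Write $q=(t,y,v)$. By uniform approximation of $g_u^*$, choose a polynomial matrix $G(q)$ such that $g_uG$ is invertible on $\Gamma$. By the implicit function theorem and compactness, the equation

$$
g\big(t,y,v+G(q)\eta\big)=0
$$

has a unique small solution $\eta(q)$ for $q$ in a neighbourhood $\hat{\mathcal Q}$ of $\Gamma$. This solution is $C^2$, and

$$
\eta=0,\qquad\eta_q=-(g_uG)^{-1}g_q\qquad\text{on }\Gamma. \tag{14}
$$

Put $R(q):=v+G(q)\eta(q)$ and $\hat f(q):=f(t,y,R(q))$, with $\hat{\mathcal Q}$ so small that $(t,y,R(q))\in\mathcal Q$.

Consider problem (4) with $\hat f,\hat{\mathcal Q}$ in place of $f,\mathcal Q$, and without $g$. Each of its admissible processes $(y,v)$ gives an admissible process $(y,R(t,y,v))$ of (4) with the same endpoints. So $\mathcal T$ is a global minimum of the new problem.

Take a multiplier of the new problem and set $\nu:=-\psi f_uG(g_uG)^{-1}$ along $\mathcal T$. This function is piecewise Lipschitz, and $\bar H_uG=0$. For fixed values of $\psi$ and $\nu$, the function $\hat H:=\psi\hat f$ satisfies the identity

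$$
\hat H(q)=\bar H(t,y,R(q)).
$$

One differentiation gives $\hat H_q=\bar H_q+\bar H_uG\eta_q=\bar H_q$ along $\mathcal T$. Hence the multiplier, completed by $\nu$, belongs to $\Lambda$. In particular, $\bar H_u=0$.

If $g_w\tilde w=0$, then $R_w\tilde w=\tilde u$ by (14). Since $\bar H_u=0$, the chain rule gives

$$
\hat f_w\tilde w=f_w\tilde w,\qquad\langle\hat H_{ww}\tilde w,\tilde w\rangle=\langle\bar H_{ww}\tilde w,\tilde w\rangle. \tag{15}
$$

Thus every $z\in\mathcal K$ is critical in the new problem, with the same value of $\Omega$. Condition (12) passes to the original problem by (15) with $\tilde w=(0,v)$, and (13) is unchanged.

For both theorems we may therefore assume that **$g$ is absent, $\bar H=H$, and $\mathcal T$ is a global minimum.**

*The multipliers.* Let $X$ be the space of all $z$ satisfying (9). Its elements are parametrized freely by

$$
\bar t=(\bar t_0,\dots,\bar t_{s+1}),\qquad\xi:=\tilde x(t_0)+\dot x(t_0)\bar t_0,\qquad\tilde u\in L^2.
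$$

We write $z=(\bar t,\xi,\tilde u)$ and use the product norm. The map $Az:=\bar p$ is a bounded linear operator of finite rank, and $\Omega$ is continuous on $\Lambda\times X$. Whether $z\in X$ is critical depends only on $Az$.

**Lemma 3.1** *If $(\alpha_0,\alpha,\beta)$ satisfies (5) and $L_pA=0$ on $X$, then it extends to an element of $\Lambda$.*

*Proof* Define $\psi$ by $\dot\psi=-\psi f_x$, $\psi(t_f)=L_{x_f}$, and put $\psi_0:=-H=-\psi\dot x$ off $\Theta$. By (9),

$$
\frac d{dt}(\psi\tilde x)=H_u\tilde u,\qquad[\psi\tilde x]^k=[\psi_0]^k\bar t_k.
$$

Integration gives

$$
\begin{aligned}
L_pAz={}&\big(L_{t_0}+\psi_0(t_0)\big)\bar t_0+\big(L_{x_0}+\psi(t_0)\big)\xi+\big(L_{t_f}-\psi_0(t_f)\big)\bar t_{s+1}\\
&+\sum_{k=1}^s[\psi_0]^k\bar t_k+\int_\Delta H_u\tilde u\,dt.
\end{aligned}
$$

Every coefficient must vanish. This yields (7), the continuity of $\psi_0$, and $H_u=0$. On each $\Delta_k$ the function $\psi_0$ is Lipschitz, and a.e.

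$$
-\dot\psi_0=H_t+H_x\dot x+H_u\dot u+\dot\psi f=H_t.
$$

So $\psi_0$ is $C^1$ on $\Delta_k$, and (6) holds. $\square$

*A finite-dimensional family.* Let $X_0$ be the dense subspace of $X$ on which $\tilde u$ is a polynomial, and let $E\subset X_0$ be a finite-dimensional subspace. Extend $u$ from the interior of $\Delta_k$ to a Lipschitz function $u_k$ on $\mathbb R$, constant on either side of $\Delta_k$.

For small $c=(\theta,\zeta,v)\in E$, put $t_j':=t_j+\theta_j$ and define $y_k(t,c)$, $k=1,\dots,s+1$, successively by

$$
\dot y_k=f\big(t,y_k,u_k(t)+v(t)\big),\qquad y_1(t_0',c)=x(t_0)+\zeta,\qquad y_{k+1}(t_k',c)=y_k(t_k',c). \tag{16}
$$

Each $y_k(\cdot,c)$ exists on a fixed neighbourhood of $\Delta_k$, and $y_k(\cdot,0)=x$ on $\Delta_k$. Using the $k$th solution and control on $[t_{k-1}',t_k']$, we obtain a process. It satisfies the differential equation, its graph lies in a compact subset of $\mathcal Q$, and its endpoint vector is

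$$
\pi(c):=\big(t_0',\ x(t_0)+\zeta,\ t_{s+1}',\ y_{s+1}(t_{s+1}',c)\big).
$$

The right-hand side in (16) and its first derivatives in $(y_k,c)$ are locally Lipschitz in all variables. The general solution is therefore $C^1$ in the time, the initial time, the initial value and $c$ [16, Chap. V, Theorem 3.1]. It is even $C^{1,1}$. Indeed, its time derivative is the right-hand side itself. Its other derivatives solve linear variational equations whose coefficients and initial values are locally Lipschitz in the data, so Gronwall's inequality applies. By composition, $y_k$ and $\pi$ are $C^{1,1}$.

Differentiate (16) at $c=0$ in a direction $z=(\bar t,\xi,\tilde u)\in E$. The result is precisely (9), with the initial condition $\tilde x(t_0)+\dot x(t_0)\bar t_0=\xi$. Consequently,

$$
\partial_cy_k(t,0)z=\tilde x(t)\quad\text{in the interior of }\Delta_k,\qquad\pi'(0)z=Az. \tag{17}
$$

*The quadratic form.* The next lemma accounts for the corner terms and the endpoint terms of (11) together.

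**Lemma 3.2** *For $\lambda\in\Lambda$ and $z\in E$,*

$$
L(\pi(\varepsilon z))-L(p)=\tfrac12\varepsilon^2\,\Omega(\lambda,z)+o(\varepsilon^2).
$$

*Proof* Take $c=\varepsilon z$, so that $t_j'=t_j+\varepsilon\bar t_j$. Let $x_j'$ be the state of the varied process at $t_j'$, and put

$$
S_j:=\psi_0(t_j)(t_j'-t_j)+\psi(t_j)\big(x_j'-x(t_j)\big),\qquad j=0,\dots,s+1.
$$

By (7), (17) and Taylor's formula,

$$
L(\pi(\varepsilon z))-L(p)=S_{s+1}-S_0+\tfrac12\varepsilon^2\langle L_{pp}\bar p,\bar p\rangle+o(\varepsilon^2). \tag{18}
$$

Fix $k$. We compute $S_k-S_{k-1}$ using only the $k$th arc. In this computation, $x,u,\tilde x$ stand for the prolongations $y_k(\cdot,0)$, $u_k$, $\partial_cy_k(\cdot,0)z$, and $\psi$ is prolonged from $\Delta_k$ by $\dot\psi=-\psi f_x$. Values of $\dot\psi_0$ at the ends of $\Delta_k$ are taken from inside.

Put $\delta x:=y_k(\cdot,\varepsilon z)-x=\varepsilon\tilde x+O(\varepsilon^2)$. Uniformly near $\Delta_k$,

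$$
\begin{aligned}
\frac d{dt}(\psi\,\delta x)&=\psi\big(f(t,x+\delta x,u+\varepsilon\tilde u)-f(t,x,u)-f_x\delta x\big)\\
&=\varepsilon H_u\tilde u+\tfrac12\varepsilon^2\langle H_{ww}\tilde w,\tilde w\rangle+o(\varepsilon^2).
\end{aligned}
$$

The continuous function $H_u$ vanishes on $\Delta_k$. It is therefore $o(1)$ on $[t_{k-1}',t_k']\setminus\Delta_k$, a set of length $O(\varepsilon)$. Hence

$$
(\psi\,\delta x)\Big|_{t_{k-1}'}^{t_k'}=\tfrac12\varepsilon^2\int_{\Delta_k}\langle H_{ww}\tilde w,\tilde w\rangle\,dt+o(\varepsilon^2). \tag{19}
$$

For $j\in\{k-1,k\}$ we have $x_j'=x(t_j')+\delta x(t_j')$, and so

$$
S_j-(\psi\,\delta x)(t_j')=\big(\psi(t_j)-\psi(t_j')\big)\delta x(t_j')+\int_{t_j}^{t_j'}\big(\psi_0(t_j)+\psi(t_j)f(t,x(t),u(t))\big)\,dt. \tag{20}
$$

The first term on the right is $-\varepsilon^2(\dot\psi\tilde x)(t_j)\bar t_j+o(\varepsilon^2)$. By (6), the integrand vanishes at $t_j$. Since $u$ is Lipschitz and $H_u(t_j)=0$, the integrand equals

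$$
(H_t+H_x\dot x)(t_j)\,(t-t_j)+o(|t-t_j|)=-(\dot\psi_0+\dot\psi\dot x)(t_j)\,(t-t_j)+o(|t-t_j|).
$$

Thus, whatever the sign of $\bar t_j$, expression (20) equals $-\frac12\varepsilon^2\omega_k^-+o(\varepsilon^2)$ for $j=k$, and $-\frac12\varepsilon^2\omega_{k-1}^++o(\varepsilon^2)$ for $j=k-1$. Together with (19), this gives

$$
S_k-S_{k-1}=\tfrac12\varepsilon^2\Big(\int_{\Delta_k}\langle H_{ww}\tilde w,\tilde w\rangle\,dt+\omega_{k-1}^+-\omega_k^-\Big)+o(\varepsilon^2).
$$

Sum over $k$ and substitute in (18). $\square$

*End of the proof.* The subspace $AX_0$ is dense in the finite-dimensional space $AX$, so the two coincide. Choose a finite-dimensional subspace $E_0\subset X_0$ that $A$ maps bijectively onto $AX$.

First let $z\in\mathcal K\cap X_0$. Take $E:=E_0+\mathbb Rz$ and

$$
\Phi(c):=\big(J(\pi(c))-J(p),\ (F_i(\pi(c)))_{i\in I},\ K(\pi(c))\big).
$$

For small $c$, we have $\pi(c)\in\mathcal P$ and the inactive inequalities remain strict. So $0$ is a local minimizer of (1) with $M=E$. Moreover, $\Phi'(0)z\in C$ by (8) and (17).

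Apply Lemma 2.1 with $a=z$. Complete $\mu$ by $\alpha_i=0$ for $i\notin I$ and normalize it. We obtain a triple $(\alpha_0,\alpha,\beta)$ satisfying (5), with $\mu\Phi(c)=L(\pi(c))-L(p)$.

The first inequality in (2) gives $L_pA=0$ on $E$, and hence on $X$ because $AE=AX$. By Lemma 3.1, the triple extends to some $\lambda\in\Lambda$. By Lemma 3.2, the second inequality in (2) says that $\Omega(\lambda,z)\ge0$. The case $z=0$ shows that $\Lambda\ne\emptyset$.

Now let $z\in\mathcal K$ be arbitrary, and take $z_n\in X_0$ with $z_n\to z$. The elements

$$
z_n':=z_n+(A|_{E_0})^{-1}A(z-z_n) \tag{21}
$$

lie in $X_0$, tend to $z$, and satisfy $Az_n'=Az$. They are therefore critical, so $\Omega(\lambda_n,z_n')\ge0$ for some $\lambda_n\in\Lambda$. A limit point $\lambda\in\Lambda$ of $(\lambda_n)$ satisfies $\Omega(\lambda,z)\ge0$. Theorem 3.1 is proved. $\square$

### 3.3 Legendre Multipliers. Proof of Theorem 3.2

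We keep the reduction of Sect. 3.2. By (21) and the compactness of $\operatorname{Leg}\Lambda$, it suffices to treat $z\in\mathcal K\cap X_0$. Again let $E=E_0+\mathbb Rz$.

The set $W:=\{(t,v):t\in\Delta,\ (t,x(t),v)\in\mathcal Q\}$ is open relative to the strip $t\in\Delta$. Choose a sequence $(\tau_i,v_i)$ dense in $W$, with the times $\tau_i$ different from one another and from $t_0,\dots,t_{s+1}$.

Fix $N$, and for small $\sigma\in\mathbb R^N$ modify construction (16) as follows. On reaching the time $\tau_i$, $i\le N$, solve $\dot y=f(t,y,v_i)$ from $\tau_i$ to $\tau_i+\sigma_i$, and resume (16) from there. This makes sense for either sign of $\sigma_i$.

The endpoint vector $\pi(c,\sigma)$ is again a composition of $C^{1,1}$ solution maps, and $\pi(c,0)=\pi(c)$. For $\sigma\ge0$, it is the endpoint vector of a process that satisfies the differential equation and has its graph in a compact subset of $\mathcal Q$.

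Define $\Phi$ as before, using $\pi(c,\sigma)$. Apply Lemma 2.1 with $M=E\times\mathbb R_+^N$ and $a=(z,0)$. As above, we obtain $\lambda_N\in\Lambda$ with $\Omega(\lambda_N,z)\ge0$. Now (2) also gives $L_p\,\partial_{\sigma_i}\pi(0,0)\ge0$ for $i\le N$.

After $\tau_i$, the derivative $\chi$ of the state with respect to $\sigma_i$ satisfies

$$
\dot\chi=f_x\chi,\qquad\chi(\tau_i)=f(\tau_i,x(\tau_i),v_i)-\dot x(\tau_i).
$$

Since $\psi\chi$ is constant, $L_p\,\partial_{\sigma_i}\pi(0,0)=\psi(t_f)\chi(t_f)=\psi(\tau_i)\chi(\tau_i)$. Thus, for the multiplier $\lambda_N$, the function

$$
h(t,v):=\psi_0(t)+\psi(t)f(t,x(t),v)
$$

is nonnegative at $(\tau_i,v_i)$ for $i\le N$.

Let $\lambda\in\Lambda$ be a limit point of $(\lambda_N)$. Then $\Omega(\lambda,z)\ge0$, and by continuity the corresponding function $h$ is nonnegative on all of $W$.

For $t\notin\Theta$ we have $h(t,u(t))=0$. So $u(t)$ is an interior minimizer of $h(t,\cdot)$, which gives (12).

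For $v=u(t_k-)$, the function $h(\cdot,v)$ is nonnegative near $t_k$ and vanishes at $t_k$. By (6), its right derivative there is

$$
\dot\psi_0(t_k+)+\dot\psi(t_k+)\dot x(t_k-)+H_t(t_k-)+H_x(t_k-)\dot x(t_k+)=D^k.
$$

This gives (13). Hence $\lambda\in\operatorname{Leg}\Lambda$. $\square$

## 4 Conclusions and Perspectives

For a piecewise Lipschitz control and regular mixed equality constraints, the necessary condition rests on two facts. First, the quadratic form of a broken extremal is the second-order term of $L$ along a family in which the arcs are prolonged or shortened. Second, once the mixed constraint is eliminated and the differential equation is solved, only finitely many constraints remain.

The endpoint map of this family need not be twice differentiable. A change of time restores that smoothness, but the quadratic form must then be transformed back. Lemma 2.1 requires only a Lipschitz derivative, so the change of time can be omitted. Since the lemma allows the parameters to range over a cone, it also delivers the Legendre multipliers.

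We have not treated sufficient conditions or mixed inequality constraints. The latter cannot in general be eliminated by the implicit function theorem, and it would be interesting to find a comparably short proof that covers them.
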